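# Distilling a Fallible Teacher on Unknown Context-Free Sources in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that labels execution traces makes systematic mistakes, and on inputs unlike real traces it may answer anything. We show that membership queries to such a teacher can be used without a noise model or an equivalence oracle. Suppose that traces of length $m$ come from an unknown probabilistic context-free grammar (PCFG) and that the intended property is regular. Alternatively, let the positive and negative traces come from two unknown PCFGs. If the teacher mislabels an $\eta$ fraction of the traces, our algorithm GRAFT (**GR**ammar-**A**gnostic **F**itting of **T**eachers) outputs a teacher-free randomized classifier with error at most $\eta+\varepsilon$. It runs in quasi-polynomial time and sees no parse trees. The grammars may be ambiguous, or multiple context-free with bounded fan-out. The same method learns a PCFG's distribution on length-$m$ words from samples and exact probability queries. It also learns the length-$m$ words of an unambiguous context-free language, to small relative error, from uniform positive examples and exact membership queries. All outputs are circuits. We show that DFA outputs cannot meet our agnostic guarantee in quasi-polynomial time, assuming that noisy parity is hard for such algorithms.

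## 1 Introduction

A designer who wants a runtime monitor can describe the desired behavior in words and ask a large language model (LLM) to judge example traces. A learning algorithm then turns these judgments into an object that runs without the LLM. Chen, Trivedi and Velasquez (2026) formalize this interaction as a *probabilistic minimally adequate teacher* (pMAT), extending the model of Angluin (1987). They observe that LLM errors depend on the query and can survive resampling.

Guarantees for learning automata from fallible teachers usually restrict where the errors fall. Ron and Rubinfeld (1995) assume independent flips. Angluin et al. (1997) allow finitely many errors. The CAPAL algorithm of Chen et al. relies on concentration across suffixes, a margin between states, and a perfect equivalence oracle. We assume only that the teacher is usually right *on the traces that occur*. This says nothing about the artificial words that an active learner submits.

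Some assumption on the traces is then needed. Membership queries do not help distribution-free agnostic learning (Feldman, 2009). Context-free grammars are cryptographically hard to learn distribution-free even from a perfect teacher (Angluin and Kharitonov, 1995). Agnostic query learners are known under the uniform distribution, for example for decision trees (Gopalan et al., 2008), and Bakshi et al. (2024) give a related algorithm for matrix product states. Blanc et al. (2025) lift learners to distributions that shallow decision trees split into simple pieces. Hidden Markov sources can be learned from conditional queries (Kakade et al., 2023; Liu and Moitra, 2024). Those methods use the low rank of the prefix–suffix matrix, which is exponentially large already for palindromes.

Recursive programs and nested tasks call for grammars. Algorithms that learn grammars typically receive the shapes of parse trees (Sakakibara, 1990; Cohen et al., 2012) or impose conditions such as substitutability or anchoring (Clark and Eyraud, 2007; Clark and Fijalkow, 2020). From samples alone, evaluating probabilities is as hard as noisy parity even for finite-state sources (Kearns et al., 1994). We know of no earlier subexponential algorithm for the problems below with general context-free sources and no parse trees.

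Our contributions are:

1. We give a quasi-polynomial algorithm that replaces **any** teacher by a circuit with nearly the same mean on every subpopulation generated by a small grammar (Theorem 1).
2. We deduce improper **agnostic learning of DFAs under every unknown PCFG**, and classification of two unknown PCFGs as accurately as the teacher (Theorem 2).
3. With an exact oracle, we improperly **learn PCFGs and unambiguous context-free languages** at a given length from their own samples (Theorem 3).

## 2 Preliminaries

**Measures.** Fix an alphabet $\Sigma$ and a length $m\ge2$. For $R\subseteq[m]$, let $\Sigma^R$ be the set of assignments of letters to $R$, and let $D_R$ be the marginal of a distribution $D$ on $\Sigma^m$. Measures are nonnegative, and $\nu\le D$ is meant pointwise. Write $\mu(g)=\sum_x\mu(x)g(x)$ and $\langle g,g'\rangle_\mu=\mu(gg')$. Labels are $\pm1$, and $\operatorname{sgn}0=1$.

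A rational-valued function is *explicit* if it is given by a Boolean circuit with no oracle gates.

**Grammars.** We record in each symbol the positions that it generates.

**Definition 2.1** (Grammar measure). *An $(n,k)$-grammar has at most $n$ symbols. Each symbol $X$ has a nonempty scope $S(X)\subseteq[m]$, a union of at most $k$ intervals, and a measure $\mu_X$ on $\Sigma^{S(X)}$. If $|S(X)|=1$, this measure is arbitrary. Otherwise*
$$\mu_X=\sum_{X\to YY'}w_{X\to YY'}\;\mu_Y\otimes\mu_{Y'},$$
*where the weights are nonnegative and $S(X)=S(Y)\sqcup S(Y')$ in every rule. If $S(X)=[m]$, we call $\mu_X$ an $(n,k)$-grammar measure.*

A PCFG in Chomsky normal form with $N$ nonterminals, conditioned on length $m$, gives an $(Nm^2,1)$-grammar measure: pair each nonterminal with each interval. Multiple context-free grammars of fan-out $k$ (Seki et al., 1991), in the analogous binary form, need $O(Nm^{2k})$ symbols.

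## 3 pMATs without a Noise Model

### 3.1 The formulation

Fix the prompt and cache the first answer given for each word. After conditioning on the teacher's randomness, its answers form a function.

**Definition 3.1** (Arbitrary persistent teacher). *The learner receives independent unlabeled samples from an unknown distribution $D$ on $\Sigma^m$. It may query a function $G:\Sigma^m\to\{\pm1\}$ that is fixed before the samples are drawn. The teacher's error on a target $f$ is $\eta_f=\Pr_D[G\ne f]$.*

### 3.2 Grammars as sources

Call $f$ *$(n,k)$-compatible* with $D$ if both $D\cdot\mathbf 1[f=1]$ and $D\cdot\mathbf 1[f=-1]$ are $(n,k)$-grammar measures. This covers a mixture of a grammar of positive traces and a grammar of negative traces. It also covers regular targets.

**Lemma 1.** *If $D$ is an $(n,k)$-grammar measure, every $s$-state DFA is $(ns^{2k}+1,k)$-compatible with $D$.*

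*Proof.* Use the product construction of Bar-Hillel et al. (1961). Annotate each maximal interval of each scope with an entry state and an exit state, and keep the consistent rules and letters. By determinism, each derivation has exactly one consistent annotation starting in the initial state. A new start symbol collects the accepting, or the rejecting, annotations. ∎

**Running example.** Mix palindromes $ww^{\rm rev}$ with pairs of equally long palindromes $uu^{\rm rev}vv^{\rm rev}$. Two traces of the first kind can exchange their middle halves, and two of the second kind can exchange their left halves. The wrong exchange usually produces a word outside the support. So the useful way to cut a trace varies from sample to sample, and in a general grammar it is hidden.

## 4 GRAFT Algorithm

The learner recursively removes the teacher from the two sides of every candidate cut. It must then combine the results for different cuts, without knowing which cut generated a real trace. It therefore trains under a distribution of its own, for which this posterior probability is computable. Real traces supply contexts and reveal where the training distribution has too little mass.

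The algorithm uses a depth $d=3\lceil\log_2m\rceil$, a small number $\beta$ fixed in App. A.1, and
$$\alpha=\beta^6,\qquad\kappa=\beta^{30},\qquad\sigma=\beta^{36},\qquad M=1/\sigma,\qquad\zeta=\beta^{40}.$$
We write $\operatorname{est}[\cdot]$ for a sample estimate with error at most $\zeta$. If the quantity has free arguments, one stored sample serves for all their values.

**Training distributions.** A *region* is a union of at most $4k$ intervals, possibly empty. A *node* is a pair $(R,h)$, where $R$ is a region, $0\le h\le d$ and $|R|\le2^h$. For $h\ge1$, a *split* is an ordered pair of level-$(h-1)$ nodes whose regions partition $R$. Cutting at the median shows that a split exists. The root is $([m],d)$.

Each node carries a distribution $U$ on $\Sigma^R$, which is uniform at level $0$. A higher node keeps an explicit weight $\omega\ge1$, initially $1$. If its $r$ splits carry distributions $U_{j1},U_{j2}$, put
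$$W=\frac1r\sum_jU_{j1}\otimes U_{j2},\qquad\bar\omega=\min(\omega,M),\qquad Z=W(\bar\omega),\qquad U=\bar\omega W/Z.$$
We sample $U$ exactly by rejection from $W$. The functions
$$a_j=\frac{U_{j1}\otimes U_{j2}}{r\bar\omega W}\in[0,1]\qquad\text{satisfy}\qquad a_jU=\frac{U_{j1}\otimes U_{j2}}{rZ}.\tag{1}$$
Replacing each normalizer by $\operatorname{est}[Z]$ gives explicit approximations $\hat U$ and $\hat a_j$. We round $\hat a_j$ down to a multiple of $\zeta$.

**Tasks and fitting.** A *task* at a node is a function $\rho(z,c)\in[-1,1]$ with a samplable distribution $\lambda$ for $c$. Here $z\in\Sigma^R$, and the *context* $c$ fills the other positions. Evaluating $\rho$ may involve teacher queries. An expression such as $\langle\rho,\varphi\rangle_U$ is a function of $c$.

To *fit $F$ to $g$ along $\psi$*, let $b(c)=\operatorname{est}[\langle g-F,\psi\rangle_U]$. For each context with $|b(c)|\ge\sigma/2$, replace $F(\cdot,c)$ by
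$$\operatorname{clip}_{[-1,1]}\bigl(F(\cdot,c)+\tfrac\sigma4\operatorname{sgn}(b(c))\,\psi(\cdot,c)\bigr).$$
This step is stored as a program and evaluated on demand. It is the usual boosting step for multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018), applied to each context separately.

---

**Algorithm 1: GRAFT**

Set $p=0$. Run PROBE at the root on $(G-p)/2$, and then on $(G-p)\operatorname{sgn}(p)/2$. As soon as a call returns a function $\varphi$, fit $p$ to $G$ along $\varphi$ or $\varphi\operatorname{sgn}p$, respectively, and repeat. When both calls pass, output $p$.

**PROBE**$(\rho,\lambda)$ at $(R,h)$. If $h=0$, return the indicator of a point $z$ with $\operatorname{est}[\mathbb E_c|\rho(z,c)|]\ge\beta/2$, or PASS if there is none. Otherwise set $F=0$ and $\chi=\mathbf 1[\omega\ge M]$.

- **P1.** Run SPLIT$((\rho-F)/2,\lambda)$ for every split $j$. If a call returns $B$, fit $F$ to $\rho$ along $\hat a_jB$ and repeat P1.
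- **P2.** Draw $\beta^{-6}$ points $z'\sim D_R$. For each, form $\varphi(z)=\operatorname{est}[\mathbb E_cF(z,c)F(z',c)]$. Choose one with $\operatorname{est}[D_R((1-\chi)\varphi^2)]\ge\beta^5$. If there is none, run SPLIT$(\chi,\lambda)$ for every split and return PASS.
- **P3.** If $\operatorname{est}[U(\varphi^2)]\le4\alpha$, multiply $\omega$ by $1+\varphi^2$ and **restart**.
- **P4.** If $\operatorname{est}[\mathbb E_c|\langle\rho,\varphi\rangle_U|]\ge2\alpha$, return $\varphi$. Otherwise fit $F$ to $\rho$ along $\varphi$ and go to P1.

**SPLIT**$(\rho,\lambda)$, for children with regions $R_1,R_2$ and distributions $U_1,U_2$. Write $z=(u,v)$, set $A=0$, and put
$$\lambda_1=\tfrac12(D_{R_2}+U_2)\otimes\lambda,\qquad\lambda_2=\tfrac12(D_{R_1}+U_1)\otimes\lambda,\qquad V=U_1\otimes U_2\otimes\lambda.$$
PROBE$_i$ denotes a call at child $i$ with context distribution $\lambda_i$. We fit $A$ in the variable $u$ under $U_1$, and $B$ in the variable $v$ under $U_2$.

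- **S1.** While PROBE$_1((\rho-A)/2)$ returns $\varphi$, fit $A$ to $\rho$ along $\varphi$.
- **S2.** Set $B=0$. While PROBE$_2((A-B)/2)$ returns $\varphi$, fit $B$ to $A$ along $\varphi$.
- **S3.** If $\operatorname{est}[\langle\rho,B\rangle_V]\ge\kappa$, return $B$. Otherwise, if $\operatorname{est}[V(B^2)]\ge8\kappa$, fit $A$ to $\rho$ along $B$ and go to S1.
- **S4.** Let $I(u,c)=\mathbf 1[\operatorname{est}[U_2(|B(u,\cdot,c)|)]\ge\alpha/2]$. Run PROBE$_1(I)$ and PROBE$_2((1-I)B)$, and return PASS.

---

**Restarts.** A restart at level $h$ resets the weights above level $h$ to $1$ and keeps the others. It then re-estimates the normalizers and begins GRAFT again.

The calls in S4 and at the end of P2 concern tasks with almost no training mass, so they cannot return a function. They either trigger a restart or certify that the grammar also gives the task little mass. This use of a covering distribution is in the spirit of the dense model theorem (Reingold et al., 2008).

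**Theorem 1** (Distillation). *Let $D$ and $G$ be arbitrary, and let $\varepsilon,\delta\in(0,\frac12)$. Given $m,n,k,\varepsilon,\delta$, GRAFT runs in time*
$$T=\exp\Bigl(O\Bigl(\log^2m\cdot\bigl(k+\log\tfrac{n|\Sigma|}{\varepsilon\delta}\bigr)\Bigr)\Bigr).$$
*With probability at least $1-\delta$, it outputs an explicit $p:\Sigma^m\to[-1,1]$ such that every $(n,k)$-grammar measure $\nu\le D$ satisfies*
$$|\nu(G-p)|\le\varepsilon\qquad\text{and}\qquad|\nu((G-p)\operatorname{sgn}p)|\le\varepsilon.$$

The proof is in App. A.1–A.4.

## 5 Consequences

The results of this section are proved in App. A.5.

### 5.1 Learning the target

**Theorem 2** (Learning without a noise model). *Let $H=\operatorname{sgn}p$. With probability at least $1-\delta$, the following hold for every $f$ that is $(n,k)$-compatible with $D$.*

*(a) The classifier that outputs $1$ with probability $(1+p(x))/2$ disagrees with $f$ with probability at most $\eta_f+\varepsilon$.*

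*(b) $\Pr_D[H\ne G]\le\eta_f+2\varepsilon$.*

*Suppose further that $G$ arises from a fixed compatible $f$ by independent flips with word-dependent probabilities at most $\frac12-\gamma$, and that $\max_xD(x)\le T^{-4}$. Then, with probability at least $1-2\delta$:*

*(c) $\Pr_D[H\ne f]\le2\varepsilon/\gamma$.*

By Lemma 1, part (b) is agnostic learning of DFAs under any PCFG. Part (c) shows that the same algorithm also removes independent noise.

**Corollary 1.** *Let $D$ be an $(n,k)$-grammar measure with $k=O(1)$, and let the teacher be correct on its support. Then unions of DFAs, including DNF formulas, are learnable under $D$ in quasi-polynomial time.*

### 5.2 Learning the source

**Theorem 3** (Learning grammars from values). *Let $w$ be a nonzero $(n,k)$-grammar measure whose values are rationals with $b$-bit numerators and denominators. Suppose we can sample from $D=w/\|w\|_1$ and query $w$ exactly. In time $T^{O(1)}\operatorname{poly}(b)$, with probability at least $1-\delta$, we can construct:*

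- *an explicit $q$ with $\|w-q\|_1\le\varepsilon\|w\|_1$;*
- *an oracle-free sampler, with expected time of the same order, within total variation distance $\varepsilon$ of $D$.*

For a PCFG, the queries ask for string probabilities. For an unambiguous grammar in Chomsky normal form, give every rule weight $1$. Then $w$ is the indicator of $L_m=L\cap\Sigma^m$, and the queries are membership queries. The set $\{q\ge\frac12\}$ differs from $L_m$ in at most $2\varepsilon|L_m|$ words, however sparse $L_m$ is.

### 5.3 The form of the output

**Proposition 1.** *Assume that no quasi-polynomial algorithm distinguishes noisy parity samples of dimension $t$ and noise rate $1/8$ from uniform samples with advantage $1/t$. Then no quasi-polynomial learner with DFA outputs achieves Theorem 2(b), even for DFA targets and finite-state sources.*

## 6 Discussion and Conclusion

Structure in the traces can replace assumptions about the teacher's errors. GRAFT asks about words on which the teacher may be entirely unreliable, and it needs only that the answers form one fixed function.

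The results have limits. They concern words of a given length and error under the source distribution. The output is a circuit, which is harder to verify than an automaton. Prompts that change with the interaction history fall outside Definition 3.1. The exponents are far from practical, and we leave open whether polynomial time is possible for context-free sources.

## A Appendix

### A.1 Parameters and estimates

Put $\theta=\varepsilon/(16n^4)$ and $\Lambda=\theta^{-2}$. Let $\beta$ be the largest power of $\frac12$ that is at most
$$\min\Bigl\{\beta_0,\ \delta,\ \frac1{|\Sigma|},\ (m+1)^{-8k},\ \frac{\varepsilon}{4(34\Lambda)^d}\Bigr\},$$
where $\beta_0\le2^{-20}$ is a sufficiently small absolute constant. There are at most $1/\beta$ regions, so $r\le1/\beta$. Also $2^d\le1/\beta$. Define $\varepsilon_h=(34\Lambda)^h\beta$, so that $\varepsilon_d\le\varepsilon/4$.

Each estimate is a mean over fresh samples, rounded toward zero to a multiple of $\zeta/4$. The nested expectation in P4 is estimated in two stages. A run is *good* as long as the following conditions hold.

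1. Every estimate is within $\zeta$ of the truth for **all** values of its free arguments.
2. Every rejection loop ends within $M/\beta$ trials.
3. In P2, write $\varphi^*_{z'}(z)=\mathbb E_cF(z,c)F(z',c)$ and $J(z')=D_R((1-\chi)(\varphi^*_{z'})^2)$. If $D_R(J)\ge\beta^4$, then some sampled $z'$ has $J(z')\ge\beta^4/2$.

Given the past, each instance of a condition fails with probability at most $e^{-1/\beta}$. For the first, use Hoeffding's inequality with $\beta^{-O(1)}$ samples and a union bound over at most $|\Sigma|^m$ arguments. For the second, a trial succeeds with probability $Z/M\ge1/M$. For the third, $0\le J\le1$, so each sample succeeds with probability at least $\beta^4/2$.

We analyze good runs, and bound the total failure probability in App. A.4.

### A.2 Balancing the grammar

A *test* at a level-$0$ node is any measure $\tau\le D_R$. A test at a higher node is a measure $\tau\le D_R$ of the form
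$$\tau=\sum_ic_i\,\tau_i'\otimes\tau_i'',\qquad c_i\ge0,\quad\sum_ic_i\le\Lambda,\tag{2}$$
where $\tau_i',\tau_i''$ are tests at the two nodes of a split. The split may depend on $i$. The scalar $1$ is a test on $\emptyset$ at every level. Using the split $(R,\emptyset)$, a test remains a test at all higher levels.

**Lemma 2.** *For every $(n,k)$-grammar measure $\nu\le D$, there is a root test $\tau\le\nu$ with $\|\nu-\tau\|_1\le\varepsilon/4$.*

*Proof.* We first apply the depth reduction of Valiant et al. (1983), keeping track of scopes. Write $|X|=|S(X)|$, and order every rule so that its first child is at least as large as its second.

Let $\mu_{X/Y}$ be the measure on $\Sigma^{S(X)\setminus S(Y)}$ that sums the partial derivations from $X$ with one unexpanded symbol $Y$, reached by following first children. In particular, $\mu_{X/X}=1$.

Sizes strictly decrease along this path, so the path crosses any intermediate threshold exactly once. For scopes of size at least two, this gives
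$$\mu_X=\sum_{\substack{N\to N'N''\\|N|>|X|/2\ge|N'|}}w_{N\to N'N''}\,(\mu_{X/N}\otimes\mu_{N'})\otimes\mu_{N''},$$
$$\mu_{X/Y}=\sum_{\substack{N\to N'N''\\|N|>(|X|+|Y|)/2\ge|N'|}}w_{N\to N'N''}\,(\mu_{X/N}\otimes\mu_{N'/Y})\otimes\mu_{N''}.$$
Only terms with properly nested scopes occur.

Regard the measures $\mu_X$, $\mu_{X/Y}$ and the parenthesized products as gates. Gates with scope size at most one are leaves. There are at most $4n^4$ gates, and every scope is a union of at most $4k$ intervals.

In the first identity, all three factors have at most half the scope size of the left side. In the second, the first two factors do. The third is no larger than the left side, and is a leaf or is expanded by the first identity. Thus three layers halve the scope size, and the height is at most $d$.

Discard zero gates, and normalize each gate $g$ to a distribution $P_g$. At a non-leaf gate, $P_g=\sum_i\pi_iP_{g_i'}\otimes P_{g_i''}$ for a probability vector $\pi$. This defines a top-down sampling process, which visits each gate of nonempty scope at most once.

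For such a gate, put $p_g=\|\nu\|_1\Pr[g\text{ is visited}]$. Given a visit, the letters in its scope have distribution $P_g$. Hence $p_gP_g\le D_{S(g)}$. Put $p_g=1$ for empty scopes.

Call $g$ *rare* if $p_g<\theta$. Let $P'_g\le P_g$ count only the runs from $g$ that avoid rare gates, and put $\tau_g=p_gP'_g$. For a non-leaf gate that is not rare,
$$\tau_g=\sum_{i:\ g_i',g_i''\text{ not rare}}\frac{\pi_ip_g}{p_{g_i'}p_{g_i''}}\;\tau_{g_i'}\otimes\tau_{g_i''}.$$
The coefficients sum to at most $\Lambda$, so every $\tau_g$ is a test by induction. At the root, the discarded mass is at most $4n^4\theta=\varepsilon/4$. ∎

### A.3 Correctness and convergence

#### A.3.1 Fitting

Call a fitting step *productive* if $\mathbb E_c|\langle g-F,\psi\rangle_U|\ge\sigma$.

**Lemma 3.** *Fix $U$, $\lambda$ and a target $g$ with values in $[-1,1]$. Start at $F=0$ and fit along directions bounded by $1$. Then $U(F^2)\le2\langle g,F\rangle_U$ in every context, and at most $50\sigma^{-3}$ steps are productive.*

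*Proof.* Let $a(c)=\langle g-F,\psi\rangle_U$. In an updated context, $a(c)$ has the sign of its estimate and $|a(c)|\ge3\sigma/8$. Clipping cannot increase the loss $U((g-F)^2)$, so the loss falls by at least
$$2\cdot\frac\sigma4\cdot\frac{3\sigma}8-\frac{\sigma^2}{16}=\frac{\sigma^2}8.$$
Other contexts are unchanged. Thus $U((g-F)^2)\le U(g^2)$ always holds, which is the first claim.

Since $|a|\le2$, a productive step has $\Pr_c[|a|\ge5\sigma/8]\ge3\sigma/16$. All these contexts are updated. The mean loss starts at most $1$ and falls by more than $\sigma^3/50$. ∎

#### A.3.2 Reweighting

**Lemma 4.** *Every node above level $0$ has $1\le Z\le2$, and there are at most $(\beta^{-7}+1)^d$ restarts. Moreover, $|\hat U/U-1|\le\sigma$ and $|\hat a_j-a_j|\le\sigma$ everywhere.*

*Proof.* Consider a node between two resets of its weight. Its distribution $W$ is fixed during this period. The potential $D_R(\ln\min(\omega,2M))$ lies in $[0,\ln2M]$. An update in P3 raises it by at least
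$$D_R\bigl((1-\chi)\ln(1+\varphi^2)\bigr)\ge\tfrac12(\beta^5-\zeta)\ge\beta^5/3.$$
So there are at most $3\beta^{-5}\ln2M\le\beta^{-6}$ updates. Each multiplies $Z$ by at most $1+U(\varphi^2)\le1+5\alpha$. Therefore $Z\le\exp(15\beta\ln2M)\le2$.

For each level $1,\dots,d$, count the updates since that level was last reset. Each count is at most $\beta^{-7}$, and every restart increases the vector of counts lexicographically. This bounds the number of restarts.

Finally, let $e_h$ be the maximum of $|\ln(\hat U/U)|$ at level $h$. Then $e_0=0$ and $e_h\le2e_{h-1}+2\zeta$, so $e_h\le2^{h+1}\zeta\le2\beta^{39}$. Before rounding, $|\ln(\hat a_j/a_j)|\le4e_{h-1}$. Both approximation bounds follow. ∎

#### A.3.3 Soundness

**Lemma 5.** *A call at level $h$ makes $\beta^{-O(1)}$ fitting steps and direct subcalls. Unless a restart interrupts it, the following hold.*

*(i) If PROBE returns $\varphi$, then $|\varphi|\le1$ and $\mathbb E_c|\langle\rho,\varphi\rangle_U|\ge\alpha$. If it passes, then $\mathbb E_c|\tau(\rho)|\le\varepsilon_h$ for every test $\tau$ at the node.*

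*(ii) If SPLIT returns $B$, then $|B|\le1$ and $\langle\rho,B\rangle_V\ge\kappa/2$. If it passes, then $\mathbb E_c|(\tau_1\otimes\tau_2)(\rho)|\le11\varepsilon_{h-1}$ for all tests $\tau_1,\tau_2$ at its children.*

SPLIT weakens the correlation from $\alpha$ to about $\alpha^5$, and PROBE restores it to $\alpha$. This prevents the exponents from multiplying across levels.

*Proof.* At level $0$, a returned indicator has correlation at least $(\beta/2-\zeta)/|\Sigma|\ge\alpha$. If the call passes, then $\mathbb E_c|\rho(z,c)|\le\beta$ for every $z$. This proves (i) at level $0$.

Now assume (i) at level $h-1$, and write $e=\varepsilon_{h-1}$.

**SPLIT terminates.** The fits in S1 and S2 are productive by (i). Suppose S3 makes a fit. Lemma 3 gives $U_2(B^2)\le2\langle A,B\rangle_{U_2}$ for every $(u,c)$. Hence
$$\langle A-\rho,B\rangle_V\ge\tfrac12(8\kappa-\zeta)-(\kappa+\zeta)\ge2\kappa.$$
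Since $\lambda_1\ge\frac12U_2\otimes\lambda$, we have $\mathbb E_{\lambda_1}|\langle\rho-A,B\rangle_{U_1}|\ge\kappa$. This fit is also productive. Lemma 3 now bounds the total number of fits of $A$, and the number of fits of each $B$. A returned $B$ has correlation at least $\kappa-\zeta\ge\kappa/2$.

**A passing SPLIT is sound.** In S4 we have $V(B^2)\le9\kappa$, so $V(|B|)\le3\beta^{15}$. Wherever $I=1$, we have $U_2(|B|)\ge\alpha/3$. Markov's inequality gives $(U_1\otimes\lambda)(I)\le9\beta^9<\alpha$.

Also, $U_2((1-I)|B|)\le\alpha/2+\zeta<\alpha$ in every context. By (i), neither call in S4 can return a function, so both pass. Decompose
$$\rho=(\rho-A)+(A-B)+(1-I)B+IB.$$
We have $\tau_2\otimes\lambda\le2\lambda_1$ and $\tau_1\otimes\lambda\le2\lambda_2$. The last calls in S1 and S2 therefore bound the contributions of the first two terms by $4e$ each. The second call in S4 bounds the third by $2e$. Since $|IB|\le I$ and $I$ does not depend on $v$, the first call bounds the fourth by $e$. This proves (ii).

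**PROBE terminates.** If P1 obtains $B$, then $\langle\rho-F,B\rangle_V\ge\kappa$. By (1) and Lemma 4,
$$\mathbb E_c\langle\rho-F,\hat a_jB\rangle_U\ge\frac\kappa{rZ}-2\sigma\ge\frac{\beta^{31}}2-2\sigma\ge\sigma.$$
So this fit is productive.

If P4 is reached, let $z'$ be the point defining $\varphi$. Then
$$\mathbb E_c|\langle F,\varphi\rangle_U|\ge\mathbb E_c\bigl[F(z',c)\langle F,\varphi\rangle_U\bigr]=\langle\varphi^*_{z'},\varphi\rangle_U\ge4\alpha-2\zeta.$$
If P4 returns $\varphi$, its correlation with $\rho$ is at least $2\alpha-\zeta\ge\alpha$. Otherwise $\mathbb E_c|\langle\rho-F,\varphi\rangle_U|\ge2\alpha-3\zeta$, and the fit is productive. Lemma 3 bounds the number of iterations.

**A passing PROBE is sound.** For every split,
$$(U_{j1}\otimes U_{j2})(\chi)\le rW(\chi)\le rZ/M\le2\beta^{35}<\kappa/2.$$
So all the calls SPLIT$(\chi,\lambda)$ pass. The last calls in P1 also passed. By (ii) and (2), every test $\tau$ satisfies
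$$\mathbb E_c|\tau(\rho-F)|\le22\Lambda e,\qquad\tau(\chi)\le11\Lambda e.$$
Put $\tau'=(1-\chi)\tau$. It has mass at most one and is dominated by $(1-\chi)D_R$. Two applications of Cauchy–Schwarz give
$$\bigl(\mathbb E_c|\tau'(F)|\bigr)^2\le\sum_{z,z'}\tau'(z)\tau'(z')\varphi^*_{z'}(z)\le D_R(J)^{1/2}.$$
If $D_R(J)\ge\beta^4$, then P2 would have found a candidate with estimate at least $\beta^4/2-3\zeta\ge\beta^5$. It found none, so $\mathbb E_c|\tau'(F)|\le\beta$. Altogether,
$$\mathbb E_c|\tau(\rho)|\le33\Lambda e+\beta\le\varepsilon_h.\qquad∎$$

The root has no context. Lemmas 2 and 5 show that, for every $(n,k)$-grammar measure $\nu\le D$,
$$\text{PROBE passes }\rho\text{ at the root}\quad\Longrightarrow\quad|\nu(\rho)|\le\varepsilon/2.\tag{3}$$
Every fit of $p$ is productive, so Lemmas 3 and 4 show that GRAFT halts. Applying (3) to its last two calls gives both inequalities of Theorem 1.

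### A.4 Complexity analysis

**The output is explicit.** Consider one call to SPLIT. Let $\mathcal V$ contain the points $v$ sampled for all fits of all versions of $B$. It has size $\beta^{-O(1)}$.

Fix a context $c$. For every fit of $A$ and every $v'\in\mathcal V$, compute and store the update decision for $(v',c)$. This is a constant in $\{-1,0,1\}$.

Given $(u,v)$, replay the fits in order. Maintain $A(u,v',c)$ and $B(u,v',c)$ for all $v'\in\mathcal V$, together with $B(u,v,c)$.

- A fit of $A$ needs the stored decisions and either a child function $\varphi(u)$ or the maintained values of $B$.
- A fit of $B$ computes its decision from the maintained values and a child function $\varphi$ on $\mathcal V$. It then also needs $\varphi(v)$.

No step evaluates $\rho$. So $B(\cdot,\cdot,c)$ is explicit, using $\beta^{-O(1)}$ operations and child circuits.

In PROBE, the update decisions for a fixed $c$ are again constants. Thus $F(\cdot,c)$ is explicit. Each $\varphi$ in P2 averages $\beta^{-O(1)}$ such functions with constant coefficients, so it is explicit too. Earlier functions $\varphi$ and earlier values of $\omega$ at this node are evaluated at the same input $z$, so their circuits are shared.

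Each level therefore multiplies the operation count by $\beta^{-O(1)}$. Estimates and $\hat a_j$ are rounded, and a fit adds $O(\log(1/\beta))$ bits of precision. The bit length of $\hat U$ grows by a factor $\beta^{-O(1)}$ per level. All circuits, including $p$, have size $\beta^{-O(d)}$.

**Running time.** To evaluate $A$ or $B$ at an arbitrary $(u,v,c)$, replay the fits on the grid formed by $u$, $v$ and the stored samples. Evaluate $F$ in the same way. A child task then costs $\beta^{-O(1)}$ evaluations of its parent's task, plus $\beta^{-O(d)}$ other work.

A sample from $U$ costs $\beta^{-O(1)}$ samples at the level below, plus evaluations of $\bar\omega$. Each context distribution has at most $d$ factors. With Lemmas 4 and 5, the total time is $\beta^{-O(d)}$. Since
$$\log(1/\beta)=O\bigl(\log m\cdot(k+\log(n/\varepsilon))+\log(|\Sigma|/\delta)\bigr),$$
this is the bound $T$. We enforce it with a clock.

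**Failure probability.** Up to the first failure, at most $\beta^{-O(d)}$ instances of the conditions in App. A.1 arise. Since $d\le\log_2(1/\beta)$, the failure probability is at most $\beta^{-O(d)}e^{-1/\beta}\le\beta\le\delta$ for small enough $\beta_0$. This completes the proof of Theorem 1. ∎

### A.5 Proofs of the consequences

**Proof of Theorem 2.** Apply Theorem 1 to the two restrictions of $D$. This gives
$$|D((G-p)f)|\le2\varepsilon,\qquad|D((G-p)H)|\le2\varepsilon.$$
The randomized classifier has error $(1-D(pf))/2$, which proves (a). For (b), we argue as Gopalan et al. (2023) do:
$$D(GH)\ge D(|p|)-2\varepsilon\ge D(pf)-2\varepsilon\ge D(Gf)-4\varepsilon.$$

For (c), fix a classifier $H'$. Over the flips, $D(G(f-H'))$ has mean at least $4\gamma\Pr_D[H'\ne f]$. We have $T\ge\max(20,1/\varepsilon,1/\delta)$. By Hoeffding's inequality, this quantity falls $\varepsilon$ below its mean with probability at most
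$$\exp\bigl(-\varepsilon^2/(8\max_xD(x))\bigr)\le e^{-T^2/8}.$$
There are at most $2^{T+1}$ possible outputs. Except with probability $\delta$, none deviates this much. Part (b) then gives $4\gamma\Pr_D[H\ne f]\le5\varepsilon$. ∎

**Proof of Corollary 1.** Let the target be $L_1\cup\dots\cup L_t$. By Lemma 1, Theorem 1 applies, with a polynomially larger size parameter, to $D$ and to each $D\mathbf 1_{L_i}$. Hence $D((1-p)\mathbf 1[f=1])\le t\varepsilon$. Since $|D(f-p)|\le\varepsilon$, we also have $D((1+p)\mathbf 1[f=-1])\le(t+1)\varepsilon$. Thus $\Pr_D[H\ne f]\le D(|f-p|)\le(2t+1)\varepsilon$. Rescale $\varepsilon$. ∎

**Proof of Theorem 3.** Write $C=\|w\|_1$, which need not be known, and let $U$ be the root distribution. Replace the main loop of GRAFT by the following steps, beginning again at every restart.

1. Find the least $i\ge-b$ for which PROBE passes $\rho_i=\mathbf 1[w>2^i\hat U]$. Put $g=\min(1,w/(2^i\hat U))$ and $p=0$.
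2. Put $\xi=\operatorname{sgn}(g-p)$ and $F=0$. Fit $F$ to $\xi$ along any function returned by PROBE$((\xi-F)/2)$. Also fit it along $p$ whenever $|\operatorname{est}[\langle\xi-F,p\rangle_U]|\ge2\sigma$. Continue until neither applies.
3. If $|\operatorname{est}[\langle g-p,F\rangle_U]|\ge2\sigma$, fit $p$ to $g$ along $F$ and go to step 2. Otherwise output $q=2^ip\hat U$.

We have $U(\rho_i)\le2C/2^i$. By Lemma 5, PROBE cannot return a function once this is below $\alpha$. Since $C\ge2^{-b}$, step 1 ends with $2^i\le4C/\alpha$. All fits are productive, and the explicit functions $p$ and $F$ refer to each other only at the same input. The time and failure bounds follow as in App. A.4, taking also $\beta\le1/b$ in the failure probability of each estimate; only the sample sizes and trial limits need to grow, by a factor $O(\log b)$. The resulting factor $(\log b)^{O(d)}$ is at most $b\cdot2^{O(d\log d)}$.

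Let $w^\circ=2^ig\hat U=\min(w,2^i\hat U)$. The distribution $D$ is itself a grammar measure, so (3) gives
$$\|w-w^\circ\|_1\le\varepsilon C/2,\qquad|w(\xi-F)|\le\varepsilon C.$$
Hence $|w^\circ(\xi-F)|\le2\varepsilon C$. Now use the identity
$$|g-p|=g(\xi-F)+(g-p)F-p(\xi-F).$$
At termination, each of the last two terms has $U$-mean at most $3\sigma$ in absolute value. Replacing $U$ by $\hat U$ changes each mean by at most $2\sigma$. Therefore
$$\|w^\circ-q\|_1\le2\varepsilon C+10\sigma2^i,\qquad\text{and so}\qquad\|w-q\|_1\le3\varepsilon C.$$

To sample, draw $x\sim U$ and accept it with probability $p_+(x)=\max(p(x),0)$. We have $\|w-2^ip_+U\|_1\le4\varepsilon C$, so the result is within total variation distance $4\varepsilon$ of $D$. For $\varepsilon\le1/8$, the acceptance probability is at least $C/2^{i+1}\ge\alpha/8$. Run the procedure with $\varepsilon/8$ in place of $\varepsilon$. ∎

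**Proof of Proposition 1.** Let $t=2^\ell$, and choose independent secrets $s_1,\dots,s_\ell\in\{0,1\}^t$. A trace is $r_1\cdots r_\ell\,z\,j$, where $r_i,z\in\{0,1\}^t$ are uniform. The $i$-th bit of the index $j$ is $\langle s_i,r_i\rangle\bmod2$, flipped with probability $1/8$. Let $j^*$ be the noiseless index, and put
$$G=(-1)^{z_j},\qquad f=(-1)^{z_{j^*}}.$$
The source and a DFA for $f$ both have $\operatorname{poly}(t)$ states. The teacher can be simulated without the secrets. Moreover, $D(Gf)=(7/8)^\ell\ge t^{-1/5}$. With $\varepsilon=t^{-1/5}/8$, the supposed learner finds a DFA $H$ of quasi-polynomial size with $D(GH)\ge t^{-1/5}/2$.

Suppose instead that $j$ is uniform and independent of the rest of the trace. The state of an $s$-state DFA just before $j$ determines its outputs for all $t$ indices. It thus selects one of at most $s$ sign vectors. The maximal inequality for sub-Gaussian variables bounds its correlation with $G$ by $\sqrt{2\ln s/t}$. This is $o(t^{-1/5})$ for quasi-polynomial $s$.

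Running the learner with a clock and testing its output on fresh traces distinguishes the two cases with constant advantage. A hybrid argument over the $\ell$ secrets gives advantage $\Omega(1/\ell)$ against noisy parity, a contradiction. ∎
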